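# Constant-Factor Approximation of Every Variational Eigenvalue of the Graph $p$-Laplacian for $p\ge 2$

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-th variational eigenvalue of the graph $p$-Laplacian underlies $k$-class $p$-spectral clustering. It is defined through the Krasnoselskii genus, a topological quantity that offers no evident way to compute it. We prove that, for each fixed rational $p\ge2$, a deterministic polynomial-time algorithm approximates this eigenvalue within a factor that depends only on $p$. The factor is independent of the graph, its weights and $k$, and the index $k$ is not relaxed. The algorithm alternates between a convex extension of Ky Fan's trace minimization and a cut function given by $p$-resistance. When a sufficiently large constant eigengap follows the $k$-th eigenvalue, it also returns exactly $k$ clusters of optimal quality up to a constant. As a consequence, the Courant–Fischer max–min principle holds for the graph $p$-Laplacian up to a constant, with ordinary orthogonality applied to a signed power of the vector.

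## 1 Introduction

Spectral clustering divides a graph into $k$ classes using the lowest $k$ eigenpairs of its Laplacian. Replacing the quadratic energy by the $p$-energy gives the graph $p$-Laplacian (Bühler & Hein, 2009). Its variational eigenvalues $\lambda_1\le\dots\le\lambda_n$ reflect multi-way cuts when $p$ is small (Tudisco & Hein, 2018) and packings of balls when $p$ is large (Deidda et al., 2025).

The difficulty is computational. The value $\lambda_k$ is a min–max over sets of genus at least $k$, and for $p\ne2$ there is no orthogonality with which to deflate. Saito & Herbster (2023, Appendix A) list the identification of the higher eigenpairs and the numerical treatment of the genus as open problems. For this reason they cluster by $p$-resistance instead, and they obtain their best results at large $p$. They close by asking how $p$-resistance is connected to the $p$-Laplacian.

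We return to the problem they bypassed, and solve its eigenvalue part up to a constant for $p\ge2$. Two obstacles arise: i) the genus has to be replaced by a tractable constraint, and ii) the replacement has to count exactly to $k$.

For i), we apply the signed power $x\mapsto|x|^{p/2}\operatorname{sgn}x$ and pass to Gram matrices. The $p$-energy then becomes equivalent to a convex function. A Morse index estimate converts a solution of the resulting convex program back into a set of large genus. One such program gives constant-factor bounds if we give up a fixed fraction of the index.

For ii), giving up even one index is a real loss, since $\lambda_{k-1}$ can be arbitrarily smaller than $\lambda_k$. We remove the loss by an iteration that collects well-separated vertex sets, as measured by $p$-resistance, and solves the convex program orthogonally to them. When the iteration stalls, we show that there is a surplus of low-energy directions, which pays for the rounding. The outcome, Thm. 3.5, is a number $\hat\lambda_k$ computable in polynomial time with

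$$\hat\lambda_k\le\lambda_k\le K_p\,\hat\lambda_k\qquad\text{for every weighted graph and every }k .$$

In summary, this paper gives i) a convex relaxation of the variational spectrum, ii) a constant-factor algorithm for every variational eigenvalue, iii) an approximate Courant–Fischer principle, and iv) a $k$-class clustering guarantee under an eigengap. *The proofs are collected in the Appendix.*

## 2 Preliminaries

Let $G=(V,E)$ be a connected undirected graph with $n$ vertices, edge weights $a_{ij}>0$ and vertex weights $\mu_i>0$. The choice $\mu_i=1$ gives the unnormalized $p$-Laplacian, and the weighted degrees give the normalized one. We write $M=\operatorname{diag}(\mu)$ and $\mu(S)=\sum_{i\in S}\mu_i$, and $\mathbf 1_S$ is the indicator of $S$. Throughout, $p\ge2$. Define

$$\|x\|_p^p=\sum_{i\in V}\mu_i|x_i|^p,\qquad \|x\|_{G,p}^p=\sum_{\{i,j\}\in E}a_{ij}|x_i-x_j|^p,\qquad R(x)=\frac{\|x\|_{G,p}^p}{\|x\|_p^p}.$$

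We use the same notation when the $x_i$ are vectors, with $|\cdot|$ the Euclidean norm. The *$p$-resistance* between $i$ and $j$ is the reciprocal of $\min\{\|x\|_{G,p}^p:x_i-x_j=1\}$. We put $f_\theta(u)=|u|^{\theta-1}u$ and $f_\theta(0)=0$, and apply this map vertex by vertex.

The *genus* of a nonempty compact symmetric set $B\subset\mathbb R^n\setminus\{0\}$ is the least $k$ for which there is an odd continuous map $B\to\mathbb R^k\setminus\{0\}$. The *$k$-th variational eigenvalue* is

$$\lambda_k=\inf_{\operatorname{genus}(B)\ge k}\ \max_{x\in B}R(x).$$

We compare it with two other quantities:

$$\lambda_k^-=\sup_{\dim U\le k-1}\min\{R(x):x\neq0,\ f_{p/2}(x)\perp U\},\qquad \lambda_k^+=\inf_h\max_{u\in\mathbb S^{k-1}}R(h(u)).$$

Here $U$ ranges over linear subspaces of $\mathbb R^n$, and $h$ over odd continuous maps $\mathbb S^{k-1}\to\mathbb R^n\setminus\{0\}$. The $\lambda_k^+$ are the eigenvalues of Drábek & Robinson (1999).

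On a set of genus at least $k$, the projection of $f_{p/2}(x)$ onto $U$ must vanish somewhere. By the Borsuk–Ulam theorem, the image of $h$ has genus at least $k$. Hence

$$\lambda_k^-\le\lambda_k\le\lambda_k^+ .$$

All three are zero for $k=1$. In statements about running time, $p$ is a fixed rational number and the weights are rational. All other statements hold for every real $p\ge2$.

## 3 Convex Relaxation and Approximating Variational Eigenvalues

We first introduce the relaxation and then explain how to round it. The main theorem is stated at the end of the section.

### 3.1 Convex Relaxation of the $p$-Energy

For a positive semidefinite $n\times n$ matrix $X$, define

$$\Psi(X)=\sum_{\{i,j\}\in E}a_{ij}\frac{(X_{ii}+X_{jj}-2X_{ij})^{p/2}}{(X_{ii}+X_{jj})^{p/2-1}},$$

where a term with $X_{ii}=X_{jj}=0$ is zero. For $0\le\alpha\le2\beta$,

$$\frac{\alpha^{p/2}}{\beta^{p/2-1}}=\max_{0\le t\le\sqrt2}\Big[\frac p2t^{p-2}\alpha-\Big(\frac p2-1\Big)t^p\beta\Big].$$

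Thus $\Psi$ is convex, Lipschitz and positively homogeneous. It is equivalent to the $p$-energy in the following sense.

**Lemma 3.1.** *Let $F=(F_i)_{i\in V}$ be vectors in a Euclidean space, and let $X$ be the Gram matrix of the vectors $f_{p/2}(F_i)$. Then*
$$8^{-p/2}\|F\|_{G,p}^p\le\Psi(X)\le(p/2)^p\|F\|_{G,p}^p .$$

Let $\mathcal A$ be a family of $r<k$ disjoint nonempty vertex sets, and put $s=k-r$. Our convex program is

$$\Lambda_k(\mathcal A)=\min\Big\{\frac{\Psi(X)}s:\ 0\preceq X\preceq M^{-1},\ \operatorname{tr}(MX)=s,\ XM\mathbf 1_A=0\ \ \forall A\in\mathcal A\Big\}.\tag{1}$$

For $p=2$ and $\mathcal A=\emptyset$, this is Ky Fan's formula for the mean of the first $k$ eigenvalues.

**Proposition 3.2.** *For every such family, $\Lambda_k(\mathcal A)\le(p/2)^p\lambda_k^-$.*

A feasible $X$ defines an embedding of the graph. Write $X_{ij}=\langle y_i,y_j\rangle$, and put $F_i=f_{2/p}(y_i)$. We call $\nu_i=\mu_i|y_i|^2=\mu_i|F_i|^p$ the *mass* of $i$. The constraints say that

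$$\nu(V)=s,\qquad \sum_{i}\mu_iy_iy_i^\top\preceq I,\qquad\sum_{i\in A}\mu_iy_i=0\quad(A\in\mathcal A).\tag{2}$$

### 3.2 From an Embedding to an Odd Map

An upper bound on $\lambda_k$ requires a whole sphere of good vectors. We look among the vectors $x_i=\langle F_i,\theta\rangle$. Some directions $\theta$ may have large energy. The next lemma says that a sphere can be deformed to avoid them.

**Lemma 3.3.** *Let $\Phi(\theta)=\sum_l|\langle w_l,\theta\rangle|^p$ for finitely many vectors $w_l$, and let $\Phi_0>0$ satisfy $\sum_l|w_l|^p\le\Phi_0$. Let $\Sigma\succeq0$, and suppose that its eigenvalues other than the largest $\ell-1$ sum to at least $\beta>0$. Then there is an odd continuous map from $\mathbb S^{\ell-1}$ into*
$$\{\theta:\ \theta^\top\Sigma\theta=\beta,\ \ \Phi(\theta)\le p^{p/2}\Phi_0\}.$$

One solution of Eq. (1) therefore gives explicit bounds.

**Theorem 3.4.** *For $1\le\ell\le k\le n$,*
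$$\Big(\frac{k-\ell+1}{8pk}\Big)^{p/2}\lambda_\ell\le\Lambda_k(\emptyset)\le\Big(\frac p2\Big)^p\lambda_k .$$

### 3.3 Approximation at the Exact Index

Thm. 3.4 loses either part of the index or a factor that grows with $k$. This is inherent in $\Lambda_k(\emptyset)$: already for $p=2$, the mean of the first $k$ eigenvalues can be close to $\lambda_k/k$. Our main result has neither loss.

**Theorem 3.5.** *For every $p\ge2$ there is a constant $K_p$ with the following property. Given a weighted graph and $2\le k\le n$, a deterministic algorithm finds $\hat\lambda_k$ such that*
$$\hat\lambda_k\le\lambda_k^-\le\lambda_k\le\lambda_k^+\le K_p\hat\lambda_k .$$
*For fixed rational $p$, its running time is polynomial in the input length, with $k$ part of the input.*

The theorem has a consequence that does not involve computation.

**Corollary 3.6.** *For every weighted graph and every $k$,*
$$K_p^{-1}\lambda_k\le\sup_{\dim U\le k-1}\ \min_{x\ne0,\ f_{p/2}(x)\perp U}R(x)\le\lambda_k .$$
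*Moreover, the Krasnoselskii and Drábek–Robinson eigenvalues of the same index agree within the factor $K_p$.*

Up to a constant, the genus can thus be replaced by $k-1$ linear constraints on $f_{p/2}(x)$.

## 4 Clustering via $p$-Resistance between Sets

We now describe the algorithm behind Thm. 3.5. It tries to find $k$ clusters. When it does not find them, it obtains an eigenvalue bound instead.

### 4.1 Cluster Quality and a Cut Function

We measure a nonempty set by the energy needed to approximate its indicator:

$$\Theta(A)=\min\Big\{\frac{\|x\|_{G,p}^p}{\mu(A)}:\ \|x-\mathbf 1_A\|_p\le\tfrac14\|\mathbf 1_A\|_p\Big\}.$$

Disjoint sets with small $\Theta$ certify a small eigenvalue, even if the approximating vectors overlap.

**Lemma 4.1.** *Let $A_1,\dots,A_r$ be disjoint nonempty sets and let $\phi_1,\dots,\phi_r\in\mathbb R^n$. For $c\in\mathbb R^r$, put*
$$h_c=\sum_bc_b\mathbf 1_{A_b},\qquad\tilde h_c=\max_bc_b^+\phi_b-\max_bc_b^-\phi_b,$$
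*where $c_b^\pm=\max(\pm c_b,0)$ and the maxima are pointwise. Then $c\mapsto\tilde h_c$ is odd and continuous, and*
$$\|\tilde h_c\|_{G,p}^p\le2^p\sum_b|c_b|^p\|\phi_b\|_{G,p}^p,\qquad\|\tilde h_c-h_c\|_p^p\le2^p\sum_b|c_b|^p\|\phi_b-\mathbf 1_{A_b}\|_p^p .$$
*In particular, $\lambda_r^+\le4^p\max_b\Theta(A_b)$.*

The algorithm works with a penalized form of $\Theta$. For a large constant $\tau$, let

$$\kappa(S)=\min_x\big\{\tau^{-1}\|x\|_{G,p}^p+\|x-\mathbf 1_S\|_p^p\big\}.$$

This is the reciprocal of a $p$-resistance. Divide the edge weights by $\tau$ and add two terminals. Join each $i\in S$ to the first terminal and each $i\notin S$ to the second, with weight $\mu_i$. The $p$-resistance between the terminals is $1/\kappa(S)$.

For a small constant $\varepsilon$, we call a set $U$ *tight* if
$$\kappa(U)\le\kappa(U\setminus D)+\varepsilon\mu(D)\quad\text{for all }D\subseteq U .$$
The sets $\emptyset$ and $V$ are tight, and every tight set has $\kappa(U)\le\varepsilon\mu(U)$.

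**Lemma 4.2.**

1. *$\kappa$ is symmetric and submodular. Each of $\kappa(S\cup T)$, $\kappa(S\cap T)$ and $\kappa(S\setminus T)$ is at most $\kappa(S)+\kappa(T)$.*
2. *A union of tight sets is tight.*
3. *If $U$ and $U'$ are tight, then for every $S$,*
$$\kappa(S\setminus U)\le\kappa(S)+\varepsilon\mu(S),\qquad\kappa\big(S\cap(U'\setminus U)\big)\le2\kappa(S)+2\varepsilon\mu(S).$$
4. *Given $T$, one can find in polynomial time a tight set $T^\circ\subseteq T$ such that $\mu(D\setminus T^\circ)\le4\kappa(D)/\varepsilon$ for every $D\subseteq T$.*

By parts 2 and 3, removing any number of tight sets from $S$ obeys the same bound as removing one. This is why errors do not accumulate over the iterations.

### 4.2 Proposed Algorithm

The algorithm uses three small absolute constants $\rho,\zeta,\xi$. Their values, and those of $\varepsilon$ and $\tau$, are given in Appendix D.1.

We maintain a *pool* $P_1,\dots,P_J$ of nonempty tight sets, ordered by nondecreasing $\mu(P_j)$. Its *layers* are $D_j=P_j\setminus(P_1\cup\dots\cup P_{j-1})$. A layer is an *atom* if $\mu(D_j)\ge\zeta\mu(P_j)$. Let $\sigma(i)$ be the smallest weight of a pool set containing $i$, or $\infty$ if there is none. Thus $\sigma=\mu(P_j)$ on $D_j$.

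For an embedding and a vertex with $y_i\ne0$, put $T_i=\{j:|y_j-y_i|\le\rho|y_i|\}$.

> **Algorithm 1: Clustering or Bounding the Spectrum**
>
> **Input:** $G$, $k$ and a threshold $t>0$.
>
> 1. Divide all edge weights by $t$. Start with an empty pool.
> 2. Let $\mathcal A$ be the family of atoms. If $|\mathcal A|\ge k$, return CLUSTERS with $k$ of them. Otherwise put $s=k-|\mathcal A|$.
> 3. Solve Eq. (1) approximately. Either establish $\Lambda_k(\mathcal A)>(p/2)^p$ and return LARGE, or obtain a feasible $X$ with $\Psi(X)\le p^ps$.
> 4. Compute the sets $T_i^\circ$. If $\sigma(j)>(1+\rho)\mu(T_i^\circ)$ for some $i$ and some $j\in T_i^\circ$, add $T_i^\circ$ to the pool and go to Step 2.
> 5. Set $W=\emptyset$. While some $T_i^\circ$ has $\nu(T_i^\circ\setminus W)\ge\xi/100$, replace $W$ by $W\cup T_i^\circ$.
> 6. If $\nu(W)\ge0.97s$, return CLUSTERS with the $k$ sets built in Appendix D.3. Otherwise return SMALL.

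**Theorem 4.3.** *Alg. 1 runs in polynomial time. There is a constant $K$, depending only on $p$, such that its outputs have the following guarantees.*

- *LARGE: $\lambda_k^->t$.*
- *CLUSTERS: the $k$ sets are disjoint and nonempty, and each has $\Theta\le4^{-p}Kt$. Hence $\lambda_k^+\le Kt$.*
- *SMALL: $k<n$ and $\lambda_k^+\le\lambda_{k+1}^+\le Kt$.*

The idea of the proof is as follows. Once the pool stops changing, $s$ dimensions are still missing.

Suppose first that most of the mass lies in small heavy clumps of the embedding. Each clump is essentially at least as large as every atom it meets, since otherwise it would have entered the pool. Orthogonality to the atoms then forces the clumps and the layers to cut across each other. This produces $s$ additional sets.

Otherwise, a fixed fraction of the mass is diffuse. Tensoring the embedding with a Gaussian kernel spreads that fraction over many more than $s$ dimensions, and Lemma 3.3 applies with only a constant loss.

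An eigengap excludes the output SMALL, which gives a clustering guarantee.

**Corollary 4.4.** *Let $2\le k<n$ and suppose that $\lambda_{k+1}>K_p\lambda_k$. Then one can find in polynomial time $k$ disjoint nonempty sets whose largest $\Theta$ is within the factor $K_p$ of the optimum. This optimum lies between $4^{-p}\lambda_k$ and $4^{-p}K_p\lambda_k$.*

## 5 Related Work

Existing multi-class methods use recursive bisection (Bühler & Hein, 2009), approximate orthogonality (Luo et al., 2010), or $p$-resistance in place of the spectrum (Saito & Herbster, 2023). For $p>2$, Deidda et al. (2024) compute eigenpairs as saddle points of reweighted linear problems and identify their Morse indices. They note that no method was available for recognizing the variational eigenvalues among computed ones. The full spectrum can be exponentially large (Colbrook, 2026).

For the normalized operator, the monotonicity inequalities of Zhang (2021) place $\lambda_k$ between constant multiples of $\lambda^{p/2}$ and $\lambda$, where $\lambda$ is the $k$-th linear eigenvalue. These two bounds can differ by a power of $n$. We know of no earlier approximation of all the $\lambda_k$ within a factor depending only on $p$. The graph structure is essential here. With an arbitrary matrix in place of the incidence matrix, $\lambda_n^{1/p}$ is an operator $p$-norm, which is NP-hard to approximate within any constant for $p>2$ (Bhaskara & Vijayaraghavan, 2011).

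A second line of work compares eigenvalues with families of disjoint sets. Our use of the spreading condition in Eq. (2) and of radial cutoffs follows Lee et al. (2014). Li (2026) proved the sharp higher-order Cheeger inequality at the exact index for $p=2$, using minimum-cut improvement at a single threshold and adaptive projections. Our trimming to tight sets adapts that cut improvement. For general $p$, a recent preprint (arXiv:2612.48274) compares $\lambda_k$ with $k$-way isocapacitary constants. Disjointly supported vectors alone cannot yield Thm. 3.5, since they lose a factor of order $\log k$ on the noisy hypercube already for $p=2$ (Lee et al., 2014). The output SMALL covers such cases.

Several ingredients have classical origins. Lemma 3.1 is a Mazur map estimate, and the convexity of $\Psi$ is a matrix form of the hidden convexity of the first eigenvalue (Belloni & Kawohl, 2002). Lemma 3.3 is a topological relative of the low-$M^*$ estimate in convex geometry. Its proof follows the pattern of Morse index bounds for min–max levels (Lazer & Solimini, 1988), and its Hessian is the reweighted one that appears in Deidda et al. (2024).

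## 6 Conclusion

We have shown that, for $p\ge2$, every variational eigenvalue of the graph $p$-Laplacian can be approximated within a constant in polynomial time. The algorithm combines a convex relaxation with $p$-resistances between sets.

The result is theoretical, and we report no experiments. Our proof gives $K_p=\exp(O(p^2\log p))$ with large absolute constants, so Thm. 3.4 is the more plausible starting point in practice. We approximate eigenvalues, and we do not claim that our vectors are close to eigenvectors. Both the convexity of $\Psi$ and Lemma 3.3 require $p\ge2$. At $p=1$, the analogous theorem would give a constant-factor approximation of the Cheeger constant. It remains open whether $\lambda_k^{1/p}$ can be approximated within a constant that is uniform over $p\ge2$, and whether the running time can be made nearly linear.

# Appendix

## A Proofs for Lemma 3.1 and Proposition 3.2

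### A.1 Proof for Lemma 3.1

It suffices to treat one edge. Let $u,v$ be the values of $F$ at its ends. By homogeneity, assume $1=|u|\ge|v|$, and put $v'=f_{p/2}(v)$. The denominator in $\Psi$ then lies in $[1,2^{p/2-1}]$.

The map $f_{p/2}$ is $(p/2)$-Lipschitz on the unit ball, so $|u-v'|\le\frac p2|u-v|$. This gives the upper bound. Also,
$$|v-v'|=|v|-|v'|\le1-|v'|\le|u-v'| .$$
Hence $|u-v|\le2|u-v'|$, which gives the lower bound. ∎

### A.2 Proof for Proposition 3.2

Let $\mathcal G$ be the set of vectors $g=M^{1/2}f_{p/2}(x)$ such that $\|x\|_p=1$, $R(x)\le\lambda_k^-$, and $f_{p/2}(x)\perp M\mathbf 1_A$ for all $A\in\mathcal A$. This is a compact set of Euclidean unit vectors. Since $r+(s-1)=k-1$, the definition of $\lambda_k^-$ shows that $\mathcal G$ contains a vector orthogonal to any $s-1$ given vectors.

Let $Y\succeq0$ have trace one. A vector $g\in\mathcal G$ orthogonal to its top $s-1$ eigenvectors satisfies $g^\top Yg\le1/s$. By the minimax theorem, some $\Gamma$ in the convex hull of $\{gg^\top:g\in\mathcal G\}$ has $\operatorname{tr}(Y\Gamma)\le1/s$ for all such $Y$. That is, $\Gamma\preceq I/s$.

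Thus $X=sM^{-1/2}\Gamma M^{-1/2}$ is feasible in Eq. (1). Convexity, homogeneity and Lemma 3.1 give $\Psi(X)\le s(p/2)^p\lambda_k^-$. ∎

## B Proofs for Lemma 3.3 and Theorem 3.4

### B.1 Proof for Lemma 3.3

Restrict $\theta$ to the range of $\Sigma$ and project the $w_l$ onto that range. We may then assume that $\Sigma$ is positive definite, in dimension at least $\ell$. Let $\mathcal M$ be the ellipsoid $\theta^\top\Sigma\theta=\beta$. Since $p\ge2$, the function $\Phi$ is $C^2$.

**Index of critical points.** Let $\theta$ be a critical point of $\Phi|_{\mathcal M}$ with value $\varphi>0$, and put $B=\sum_l|\langle w_l,\theta\rangle|^{p-2}w_lw_l^\top$. The Lagrange condition is $B\theta=(\varphi/\beta)\Sigma\theta$. The Hessian is $p$ times the restriction to the tangent space of
$$B'=(p-1)B-(\varphi/\beta)\Sigma .$$
Since $B'\theta=(p-2)(\varphi/\beta)\Sigma\theta$, the vector $\theta$ is $B'$-orthogonal to the tangent space and $\theta^\top B'\theta\ge0$. So the Hessian and $B'$ have the same number of negative eigenvalues.

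Suppose that this number is at most $\ell-1$. Then $B'$ is nonnegative on a subspace of codimension at most $\ell-1$. The trace of $\Sigma$ on that subspace is at least $\beta$. Taking the trace of $B'$ there and using Hölder's inequality,
$$\varphi\le(p-1)\operatorname{tr}B\le(p-1)\varphi^{1-2/p}\Phi_0^{2/p}.$$
Therefore every critical point with value above $(p-1)^{p/2}\Phi_0$ has at least $\ell$ negative Hessian eigenvalues.

**Deformation.** Fix $\varphi_1$ strictly between $(p-1)^{p/2}\Phi_0$ and $p^{p/2}\Phi_0$. The even function $\Phi$ descends to the projective space $\mathcal M/\pm$. Approximate it there in $C^2$ by a smooth Morse function $\tilde\Phi$.

If the approximation is close enough, every critical point of $\tilde\Phi$ with value at least $\varphi_1$ has index at least $\ell$. Otherwise, by compactness, a limit of such points would be a critical point of $\Phi$ with value at least $\varphi_1$ and at most $\ell-1$ negative eigenvalues. We may also choose a regular value $\varphi_2>\varphi_1$ such that
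$$\mathcal L=\{\tilde\Phi\le\varphi_2\}\subseteq\{\Phi\le p^{p/2}\Phi_0\}.$$

Up to homotopy, passing a nondegenerate critical point of index $j$ attaches a $j$-cell to the sublevel set (Milnor, 1963, §3). Thus $\mathcal M/\pm$ arises from $\mathcal L$ by attaching cells of dimension at least $\ell$. By cellular approximation, a linear embedding of $\mathbb{RP}^{\ell-1}$ is homotopic to a map into $\mathcal L$.

Lift this homotopy to $\mathbb S^{\ell-1}\times[0,1]\to\mathcal M$, starting from the odd embedding. By uniqueness of lifts, it is odd at every time. Its final map is the one required. ∎

### B.2 Proof for Theorem 3.4

The upper bound is Prop. 3.2. For the lower bound, take an optimal $X$, its embedding $F$, and $\Sigma=\sum_i\mu_iy_iy_i^\top$. The case $\Lambda_k(\emptyset)=0$ forces $F$ to be constant and $k=1$, and is trivial.

By Eq. (2) and Lemma 3.1, Lemma 3.3 applies with $\beta=k-\ell+1$, the vectors $a_{ij}^{1/p}(F_i-F_j)$, and $\Phi_0=8^{p/2}k\Lambda_k(\emptyset)$. For $\theta$ in the image of the resulting map, put $x_i=\langle F_i,\theta\rangle$. Then $\|x\|_{G,p}^p\le(8p)^{p/2}k\Lambda_k(\emptyset)$, and Hölder's inequality gives
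$$\beta=\sum_i\mu_i|F_i|^{p-2}x_i^2\le k^{1-2/p}\|x\|_p^2 .$$
Hence $\lambda_\ell^+\le(8pk/\beta)^{p/2}\Lambda_k(\emptyset)$. ∎

## C Proofs for Lemma 4.1 and Lemma 4.2

### C.1 Proof for Lemma 4.1

Oddness and continuity are clear. By disjointness, $h_c$ is obtained from the formula for $\tilde h_c$ by replacing $\phi_b$ with $\mathbf 1_{A_b}$. Both estimates now follow by applying
$$|\max_b\alpha_b-\max_b\beta_b|^p\le\sum_b|\alpha_b-\beta_b|^p$$
to each of the two maxima.

For the last claim, let $\phi_b$ attain $\Theta(A_b)$. Then $\|\tilde h_c-h_c\|_p\le\frac12\|h_c\|_p$ and $\|\tilde h_c\|_{G,p}^p\le2^p\max_b\Theta(A_b)\|h_c\|_p^p$. So $R(\tilde h_c)\le4^p\max_b\Theta(A_b)$ for all $c\neq0$. ∎

### C.2 Proof for Lemma 4.2

**Part 1.** The substitution $x\mapsto\mathbf 1-x$ gives $\kappa(S)=\kappa(V\setminus S)$. By convexity of $|\cdot|^p$,
$$|\alpha\vee\alpha'-\beta\vee\beta'|^p+|\alpha\wedge\alpha'-\beta\wedge\beta'|^p\le|\alpha-\beta|^p+|\alpha'-\beta'|^p .$$
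Take minimizers $x,x'$ for $S,T$, and apply this to every edge term and every vertex term. Testing $S\cup T$ with $x\vee x'$ and $S\cap T$ with $x\wedge x'$ gives submodularity. Submodularity for $S$ and $V\setminus T$, together with symmetry, gives
$$\kappa(S\setminus T)+\kappa(T\setminus S)\le\kappa(S)+\kappa(T).\tag{3}$$
The three bounds follow because $\kappa\ge0$.

**Part 2.** Put $g=\kappa-\varepsilon\mu$. A set is tight exactly when it minimizes $g$ among its subsets. For tight $U$ and any $S$,
$$g(S\cup U)\le g(S)+g(U)-g(S\cap U)\le g(S).$$
If $U'$ is also tight and $S\subseteq U\cup U'$, two applications give $g(U\cup U')\le g(S)$.

**Part 3.** Tightness gives $\kappa(U)\le\kappa(U\setminus S)+\varepsilon\mu(S)$. Together with Eq. (3), this is the first bound. The second follows from part 1, since $S\cap(U'\setminus U)=(S\setminus U)\setminus(S\setminus U')$.

**Part 4.** Let $T^\circ$ minimize the submodular function $g'=\kappa-\frac\varepsilon2\mu$ over the subsets of $T$, up to the additive error $e=\frac\varepsilon4\min_i\mu_i$. Appendix D.5 shows that this takes polynomial time. For nonempty $D\subseteq T^\circ$,
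$$\kappa(T^\circ)\le\kappa(T^\circ\setminus D)+\tfrac\varepsilon2\mu(D)+e\le\kappa(T^\circ\setminus D)+\varepsilon\mu(D),$$
so $T^\circ$ is tight.

For $D\subseteq T$, submodularity gives
$$g'(D\cap T^\circ)\le g'(D)+g'(T^\circ)-g'(D\cup T^\circ)\le g'(D)+e .$$
Hence $\frac\varepsilon2\mu(D\setminus T^\circ)\le\kappa(D)+e$. If $D\setminus T^\circ$ is nonempty, then $e\le\frac\varepsilon4\mu(D\setminus T^\circ)$, and the claim follows. ∎

## D Proof for Theorem 4.3

After Step 1 we may assume $t=1$. The guarantee for LARGE is Prop. 3.2. We treat the other two outputs, and then the running time.

### D.1 Constants

Set
$$\rho=\frac1{200},\qquad\delta=\frac\rho8,\qquad\zeta=\frac1{400},\qquad\xi=\frac{\zeta^8}{512}.$$
Fix an absolute constant $N\ge2$ so large that
$$e^{d-N^2d^2/2}\le1+\zeta/4\quad(d\ge0),\qquad e^{d-N^2d^2/2}\le\xi\quad(d\ge\delta).\tag{4}$$
Put $H=20p^3N/\zeta^2$ and $\eta=(12H)^{-p}$. Then choose, in this order, a rational $\varepsilon>0$, an integer $q$ and a rational $\tau$ with
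$$\varepsilon\le\frac{\eta\,\xi\zeta^2}{2000},\qquad q\ge\frac{6400}{\xi\varepsilon},\qquad\tau\ge\frac{12800}{\xi\varepsilon}\Big(\frac{6p^2q}{\delta}\Big)^p .$$
Finally, let $K=(\tau^{1/p}+4H)^p$.

Call a nonempty set $A$ *good* if $\kappa(A)\le\eta\mu(A)$. Since $\eta\le4^{-p}$, a good set has $\Theta(A)\le4^{-p}\tau\le4^{-p}K$. For CLUSTERS, it therefore suffices to produce $k$ disjoint good sets.

By Lemma 4.2, every layer satisfies $\kappa(D_j)\le2\varepsilon\mu(P_j)$. So every atom $A$ satisfies
$$\kappa(A)\le(2\varepsilon/\zeta)\mu(A)\tag{5}$$
and is good. This settles a return in Step 2.

### D.2 Auxiliary Lemmas

From now on, the algorithm has reached Step 5 with $r=k-s$ atoms. The embedding satisfies Eq. (2), and Lemma 3.1 gives
$$\|F\|_{G,p}^p\le(3p)^ps.\tag{6}$$
Let $V_+=\{i:y_i\ne0\}$, and write $\hat y_i=y_i/|y_i|$ for $i\in V_+$.

For $j\in T_i$, both $|y_j|$ and $\langle y_j,\hat y_i\rangle$ lie between $(1-\rho)|y_i|$ and $(1+\rho)|y_i|$. Testing Eq. (2) against $\hat y_i$ gives $\mu(T_i)|y_i|^2\le(1-\rho)^{-2}$. Since Step 4 added nothing, $\sigma(j)\le(1+\rho)\mu(T_i^\circ)$ for all $j\in T_i^\circ$. Consequently,
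$$\nu(T_i)\le1.1,\qquad\text{and for }j\in T_i^\circ:\quad|y_j|^2\mu(T_i^\circ)\le1.1,\quad|y_j|^2\sigma(j)\le1.1.\tag{7}$$

**Lemma D.1.** *For every $i\in V_+$ and every atom $A$, we have $\nu(T_i^\circ\cap A)\le0.4$.*

*Proof.* Put $S=T_i^\circ$ and assume that $S\cap A\ne\emptyset$. Let $\pi=\mu(S\cap A)/\mu(S)$. Any $j\in S\cap A$ shows that $\mu(A)\le\sigma(j)\le(1+\rho)\mu(S)$.

Let $g=\mathbf 1_S-\frac{\mu(S\cap A)}{\mu(A)}\mathbf 1_A$. By Eq. (2),
$$(1-\rho)^2\mu(S)^2|y_i|^2\le\Big|\sum_j\mu_jg_jy_j\Big|^2\le\sum_j\mu_jg_j^2\le\mu(S)\Big(1-\frac{\pi^2}{1+\rho}\Big).$$
Therefore
$$\nu(S\cap A)\le\frac{(1+\rho)^2}{(1-\rho)^2}\,\pi\Big(1-\frac{\pi^2}{1+\rho}\Big)\le\frac{(1+\rho)^{5/2}}{(1-\rho)^2}\cdot\frac2{3\sqrt3}<0.4.\qquad∎$$

Call a vertex $i\in V_+$ *dominant* if it lies in an atom $A$ and the set $A'=\{j\in A:|y_j-y_i|\le3\rho|y_i|\}$ has $\mu(A')>(1-\zeta)\mu(A)$.

**Lemma D.2.** *The dominant vertices have total mass at most $2\zeta s$.*

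*Proof.* Let $i\in A$ be dominant. Since $\sum_{j\in A}\mu_jy_j=0$, the Cauchy–Schwarz inequality gives
$$(1-3\rho)(1-\zeta)\mu(A)|y_i|\le\sum_{j\in A\setminus A'}\mu_j|y_j|\le\sqrt{\zeta\mu(A)\nu(A)} .$$
So $|y_i|^2\le2\zeta\nu(A)/\mu(A)$. Multiply by $\mu_i$ and sum over the dominant vertices. ∎

### D.3 The Case $\nu(W)\ge0.97s$

We construct $k$ disjoint good sets. Let $S_1,\dots,S_L$ be the sets chosen in Step 5, so that $L\le100s/\xi$. Define the *columns*
$$C_l=S_l\setminus(S_1\cup\dots\cup S_{l-1})\quad(l\le L),\qquad C_{L+1}=V\setminus W .$$
A *cell* of an atom $A$ is a set $A\cap C_l$. A *run* of $A$ is a union of consecutive cells.

A union of consecutive columns is a difference of two tight sets. By Lemma 4.2 and Eq. (5), every run $A'$ of $A$ therefore satisfies
$$\kappa(A')\le(5\varepsilon/\zeta)\mu(A),\qquad\kappa(A\setminus A')\le(7\varepsilon/\zeta)\mu(A).\tag{8}$$
Either set is good as soon as its weight is at least $\zeta\mu(A)$.

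If a cell has weight greater than $(1-\zeta)\mu(A)$, we call it the *main cell* of $A$. An atom with no main cell is *split*.

**Dividing the split atoms.** Every split atom $A$ can be divided into two good sets. If some cell has weight at least $\zeta\mu(A)$, take that cell and its complement in $A$. Otherwise, take the shortest initial run of weight at least $\zeta\mu(A)$ and its complement.

If $\nu(A\cap W)>0.9$, then $A$ can be divided into three good sets. By Lemma D.1, each cell inside $W$ has mass at most $0.4$. Cut off a shortest initial run of mass at least $0.03$, and then a second one. Each has mass below $0.43$, so the remainder has mass at least $0.04$ inside $W$. By Eq. (7), $|y_j|^2\le1.1/\mu(A)$ on $A\cap W$. Hence all three runs have weight at least $0.03\mu(A)/1.1\ge\zeta\mu(A)$.

Let $g_A\in\{1,2\}$ be the number of sets gained by dividing $A$ in this way. Eq. (7) also gives $\nu(A\cap W)\le1.1$. In both cases, then,
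$$\nu(A\cap W)\le0.9\,g_A .$$
If $\sum_Ag_A\ge s$, the divided atoms and the remaining atoms give at least $r+s=k$ disjoint good sets, and we are done.

**Dividing the columns.** Suppose instead that $\sum_Ag_A<s$. Then fewer than $s$ atoms are split, and their total mass inside $W$ is below $0.9s$.

A main cell inside $W$ lies in some $T_i$, so all its vertices are dominant. Let $W^*$ be $W$ with the split atoms and all main cells removed. By Lemma D.2,
$$\nu(W^*)\ge(0.97-0.9-2\zeta)s=0.065s .$$

Every vertex of $W$ lies in a layer, because $\sigma$ is finite on $W$. Each layer satisfies $\mu(D_j\cap W^*)\le\zeta\mu(P_j)$. Indeed, this holds by definition if $D_j$ is not an atom, the intersection is empty if $D_j$ is split, and otherwise the main cell has been removed. Since $\sigma=\mu(P_j)$ on $D_j$, Eq. (7) gives
$$\nu(D_j\cap W^*)\le1.1\zeta.\tag{9}$$

For $l\le L$, let $C_l'$ be $C_l$ with all main cells removed. We have $\kappa(C_l)\le2\varepsilon\mu(S_l)$. By Eq. (8), each removed cell $A'$ has $\kappa(A')\le(6\varepsilon/\zeta)\mu(A')$, and these cells are disjoint subsets of $S_l$. Hence
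$$\kappa(C_l')\le(7\varepsilon/\zeta)\mu(S_l).$$

Scan $C_l'\cap D_1,C_l'\cap D_2,\dots$ in order. Close a *piece* whenever the mass collected inside $W^*$ reaches $\xi\zeta/100$, and discard the unfinished remainder. By Eq. (9), each piece has mass at most $2\zeta$ inside $W^*$. The discarded mass inside $W^*$ totals at most $L\xi\zeta/100\le\zeta s$. Over all columns, the number of pieces is therefore at least
$$\frac{(0.065-\zeta)s}{2\zeta}\ge2s .$$

A piece is the intersection of $C_l'$ with a difference of two tight sets. By Lemma 4.2, its value of $\kappa$ is at most $(15\varepsilon/\zeta)\mu(S_l)$. By Eq. (7), its weight is at least $\xi\zeta\mu(S_l)/110$. The choice of $\varepsilon$ makes it good.

The pieces and the main cells are pairwise disjoint, and there are more than $r-s$ main cells. Together they give at least $r+s=k$ disjoint good sets. ∎

### D.4 The Case $\nu(W)<0.97s$

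We prove that $\lambda_{k+1}^+\le K$. For $i,j\in V_+$, let $d(i,j)$ be the Euclidean distance between $(\hat y_i,\ln|y_i|)$ and $(\hat y_j,\ln|y_j|)$. Put $d(i,j)=\infty$ if $j\notin V_+$, and let $B_i(u)=\{j:d(i,j)\le u\}$.

If $d(i,j)\le0.1$, then $|y_j-y_i|\le2d(i,j)|y_i|$. Thus $B_i(4\delta)\subseteq T_i$. We also have
$$|F_i|\min\{1,d(i,j)\}\le2p\,|F_i-F_j|.\tag{10}$$
To see this, let $u=|F_i-F_j|/|F_i|$. The claim is trivial if $u\ge1/2$. Otherwise $|\hat y_i-\hat y_j|\le2u$ and $\big|\ln(|y_j|/|y_i|)\big|\le pu$, which suffices.

Let $Z=\{i\in V_+:\nu(B_i(\delta))\le\xi\}$ be the set of *diffuse* vertices.

**Lemma D.3.** *We have $\nu(Z)\ge s/100$.*

*Proof.* Take a maximal set $O\subseteq V_+\setminus Z$ with pairwise distances greater than $2\delta$. The balls $B_o(\delta)$, $o\in O$, are disjoint and each has mass greater than $\xi$. So $|O|\le s/\xi$. Since $\nu(B_j(4\delta))\le1.1$, each vertex $j$ lies in at most $2/\xi$ of the balls $B_o(3\delta)$.

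Put $\omega=\delta/q$. By averaging, one of the $q$ radii $u\in\{2\delta,2\delta+\omega,\dots,3\delta-\omega\}$ satisfies
$$\sum_{o\in O}\nu\big(B_o(u+\omega)\setminus B_o(u)\big)\le\frac{2s}{\xi q}.$$
We test $\kappa(B_o(u))$ with
$$\phi_o(j)=\min\{1,(u+\omega-d(o,j))^+/\omega\}.$$

On $T_o$, the ratio $|y_j|^2/|y_o|^2$ lies in $[1/2,2]$. If $\phi_o(i)>0$, then Eq. (10) gives
$$|y_o|^2|\phi_o(i)-\phi_o(j)|^p\le2(2p/\omega)^p|F_i-F_j|^p .$$
Each edge meets the support of at most $4/\xi$ of the vectors $\phi_o$. By Eq. (6) and the choice of $q$ and $\tau$,
$$\sum_{o\in O}|y_o|^2\kappa(B_o(u))\le\frac{8(6p^2/\omega)^ps}{\xi\tau}+\frac{4s}{\xi q}\le\frac{\varepsilon s}{800}.$$
Part 4 of Lemma 4.2 now gives $\sum_o\nu(B_o(u)\setminus T_o^\circ)\le s/100$.

Since Step 5 has stopped, $\sum_o\nu(T_o^\circ\setminus W)\le|O|\xi/100\le s/100$. By maximality of $O$, the balls $B_o(u)$ cover $V_+\setminus Z$. Hence
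$$0.03s<\nu(V\setminus W)\le\nu(Z)+0.02s .\qquad∎$$

Let $Z'$ be the set of diffuse vertices that are not dominant. By Lemmas D.2 and D.3, $\nu(Z')\ge s/200$.

**Lifting the embedding.** The Gaussian kernel is positive semidefinite. So there are unit vectors $e_i$, $i\in V_+$, with $\langle e_i,e_j\rangle=e^{-N^2d(i,j)^2/2}$. They satisfy $|e_i-e_j|\le N\min\{1,d(i,j)\}$.

Put $F_i'=F_i\otimes e_i$ on $V_+$, and $F_i'=0$ elsewhere. Then $|F_i'|=|F_i|$, and Eq. (10) gives $|F_i'-F_j'|\le3pN|F_i-F_j|$. By Eq. (6),
$$\|F'\|_{G,p}^p+\|F'\|_p^p\le(10p^2N)^ps.\tag{11}$$

Let $Q$ be the linear operator that subtracts the $\mu$-weighted mean on each atom and acts as the identity outside the atoms. It annihilates the indicators of atoms. It satisfies $\|Qx\|_p\le2\|x\|_p$, also for vector-valued $x$. For $i\in Z'$, put
$$u_i=F_i'/|F_i|,\qquad v_i=(QF')_i/|F_i| .$$
We need three estimates.

First, Hölder's inequality gives
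$$\sum_{i\in Z'}\nu_i|v_i|^2\le s^{1-2/p}\|QF'\|_p^2\le4s.\tag{12}$$

Second, $\langle u_i,v_i\rangle\ge\zeta/2$. If $i$ lies in no atom, the inner product is $1$. Suppose that $i$ lies in the atom $A$. Since $i$ is not dominant, $\mu(A\cap B_i(\delta))\le(1-\zeta)\mu(A)$. Using $|F_j|/|F_i|\le e^{d(i,j)}$ and Eq. (4),
$$\langle u_i,v_i\rangle\ge1-\frac1{\mu(A)}\sum_{j\in A\cap V_+}\mu_j\,e^{d(i,j)-N^2d(i,j)^2/2}\ge1-(1-\zeta)(1+\zeta/4)-\xi\ge\frac\zeta2 .$$

Third, let $\Gamma=\sum_{i\in Z'}\nu_iu_iu_i^\top$. Its squared Frobenius norm is
$$\sum_{i,j\in Z'}\nu_i\nu_j\langle\hat y_i,\hat y_j\rangle^2\langle e_i,e_j\rangle^2\le2\xi s .$$
Indeed, for fixed $i$, the vertices $j\in B_i(\delta)$ have mass at most $\xi$. For the other vertices, $\langle e_i,e_j\rangle^2\le\xi$ by Eq. (4), and $\sum_j\nu_j\langle\hat y_i,\hat y_j\rangle^2\le1$ by Eq. (2). So every orthogonal projection $\Pi$ of rank at most $s$ satisfies
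$$\sum_{i\in Z'}\nu_i|\Pi u_i|^2=\operatorname{tr}(\Pi\Gamma)\le s\sqrt{2\xi}=\zeta^4s/16.\tag{13}$$

Now split $\langle u_i,v_i\rangle$ along $\Pi$ and $I-\Pi$. The Cauchy–Schwarz inequality with Eqs. (12) and (13) gives
$$\zeta^2s=\frac\zeta2\cdot\frac s{200}\le\sum_{i\in Z'}\nu_i\langle u_i,v_i\rangle\le\frac{\zeta^2s}2+\Big(s\sum_{i\in Z'}\nu_i|(I-\Pi)v_i|^2\Big)^{1/2}.$$
This holds for every $\Pi$ of rank at most $s$. Hence the eigenvalues of $\Sigma=\sum_{i\in Z'}\nu_iv_iv_i^\top$ other than the largest $s$ sum to at least $\beta=\zeta^4s/4$.

**Rounding.** Apply Lemma 3.3 with $\ell=s+1$ to the vectors $a_{ij}^{1/p}(F_i'-F_j')$ and $\mu_i^{1/p}F_i'$ together, using Eq. (11). Setting $x_i=\langle F_i',\theta\rangle$ gives an odd continuous family $x_z$, $z\in\mathbb S^s$, with
$$\max\{\|x_z\|_{G,p},\|x_z\|_p\}\le10p^{5/2}Ns^{1/p}$$
and
$$\beta=\sum_{i\in Z'}\mu_i|F_i|^{p-2}(Qx_z)_i^2\le s^{1-2/p}\|Qx_z\|_p^2 .$$
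Thus $\|Qx_z\|_p\ge\zeta^2s^{1/p}/2$. Extend the family to all $z\in\mathbb R^{s+1}$ by homogeneity. Then $x_z\ne0$ for $z\ne0$, and
$$\max\{\|x_z\|_{G,p},\|x_z\|_p\}\le H\|Qx_z\|_p.\tag{14}$$

**Joining with the atoms.** Apply Lemma 4.1 to the $r$ atoms, with $\phi_b$ attaining $\kappa(A_b)$. If $r=0$, put $h_c=\tilde h_c=0$.

For a nonzero $(c,z)\in\mathbb R^r\times\mathbb R^{s+1}$, let $g=h_c+x_z$. Since $Qg=Qx_z$, Eq. (14) gives
$$\max\{\|x_z\|_{G,p},\|x_z\|_p\}\le2H\|g\|_p,\qquad\|h_c\|_p\le3H\|g\|_p .$$
In particular, $g\ne0$. The atoms are good and $2\eta^{1/p}\cdot3H=1/2$, so Lemma 4.1 gives
$$\|\tilde h_c-h_c\|_p\le\tfrac12\|g\|_p,\qquad\|\tilde h_c\|_{G,p}\le\tfrac12\tau^{1/p}\|g\|_p .$$

The odd continuous map $(c,z)\mapsto\tilde h_c+x_z$ therefore does not vanish on the unit sphere of $\mathbb R^{k+1}$, and
$$R(\tilde h_c+x_z)\le(\tau^{1/p}+4H)^p=K .$$
The Borsuk–Ulam theorem gives $k+1\le n$, and we conclude that $\lambda_k^+\le\lambda_{k+1}^+\le K$. ∎

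### D.5 Running Time

The values $\sigma(j)$ never increase. Each return to Step 2 makes one of them finite or divides it by more than $1+\rho$. So there are $O(n\log(2\mu(V)/\min_i\mu_i))$ rounds. Only vertex sets pass between rounds, so bit lengths do not grow.

We use the ellipsoid method in the following form (Grötschel et al., 1988, §4.3). Consider a convex body with a polynomial-time membership test and given inner and outer balls. A convex function that can be evaluated to any precision in polynomial time can be minimized over this body, up to error $e$ in value and feasibility, in time polynomial in the input length and $\log(1/e)$.

For Step 3, let $B$ be a rational matrix whose columns form a basis of $\{x:x\perp M\mathbf 1_A\ \forall A\in\mathcal A\}$, and put $X_0=B(B^\top MB)^{-1}B^\top$. If $k=n$, then $X_0$ is the only feasible point. Otherwise $\frac s{n-r}X_0$ is the center of a ball of radius $2^{-\mathrm{poly}}$ in the feasible set, relative to its affine hull. Mixing an approximate solution with a small amount of this center makes it rational and exactly feasible. The cost is negligible because $\Psi$ is Lipschitz. The gap between $(p/2)^p$ and $p^p$ absorbs the error.

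The value $\kappa(S)$ is a convex minimum over $[0,1]^n$, so it can be evaluated to any precision. The same then holds for the Lovász extension of $\kappa-\frac\varepsilon2\mu$, which is convex on $[0,1]^T$. We minimize this extension approximately and take the best level set. This gives $T^\circ$ with the accuracy required in Appendix C.2.

All remaining decisions, including those in Appendix D.3, compare rational expressions in $\mu$ and $X$. The objects of Appendix D.4 occur only in the analysis. This completes the proof of Thm. 4.3. ∎

## E Proofs for Theorem 3.5, Corollary 3.6 and Corollary 4.4

Every nonzero $x$ has $R(x)\le t_+:=2^p\max_i\sum_ja_{ij}/\mu_i$.

For $k\ge2$, the image of an odd continuous map on $\mathbb S^{k-1}$ contains a vector that vanishes at a prescribed vertex. Scale this vector so that its largest entry in absolute value is $1$. Some edge on a path between these two vertices has difference at least $1/n$. Thus
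$$\lambda_k^+\ge t_-:=\frac{\min_{\{i,j\}\in E}a_{ij}}{n^p\mu(V)} .$$

Run Alg. 1 with a power of two $t\ge t_+$ of order $t_+$, and halve $t$ until the output is LARGE. By Thm. 4.3, this does not happen in the first run, and it must happen once $Kt<t_-$. So there are polynomially many runs.

Let $\hat\lambda_k$ be the last threshold. The last run gives $\lambda_k^->\hat\lambda_k$, and the preceding run gives $\lambda_k^+\le2K\hat\lambda_k$. This proves Thm. 3.5 with $K_p=2K$. In particular $\lambda_k^+\le K_p\lambda_k^-$, which is Cor. 3.6.

For Cor. 4.4, consider the run with threshold $2\hat\lambda_k$. Its output is not LARGE. The output SMALL would give $\lambda_{k+1}\le K_p\hat\lambda_k\le K_p\lambda_k$, contrary to the assumption. So this run returns $k$ disjoint sets, each with $\Theta\le4^{-p}K_p\lambda_k$. By Lemma 4.1, any $k$ disjoint nonempty sets include one with $\Theta\ge4^{-p}\lambda_k$. ∎
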